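\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\hb}{\widehat{\beta}}

\title{\bf Error Bounds under Latent Group Sparsity\\ via a Comparison of Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the predictors in a regression fall into groups that are visible only
through a network, the heat flow penalty of Ghosh and Mukherjee can stand in
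for the group lasso. Their main theorem shows that it attains the group lasso
rates of prediction and estimation, up to a remainder that decays with the flow
time. We give a short, self-contained proof of this theorem. The penalty,
originally treated as non-convex, is a norm that is additive over the groups,
and H\"older's inequality puts it within an explicit factor of the group lasso
norm. After a mixing time, the classical lasso argument therefore applies
directly and leaves no remainder. Before that time, crude size bounds suffice.
All constants are explicit, and they stay finite when there are more predictors
than observations.
\end{abstract}

\section{Introduction}

\subsection{Background}
Predictors in high-dimensional data often come in groups, of which only a few
affect the response. In many applications no list of the groups is available,
but there is a network that records which predictors are related.
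\citet{GM22,GM25} turn such a network into a penalty by letting the squared
coefficients diffuse along its edges for a time $t$. Their main result
\citep[Theorem~1]{GM25} bounds the prediction and estimation errors of the
penalised least squares estimator by the rates available when the groups are
known, plus a remainder proportional to $pe^{-t\lambda_g/2}$. Here $p$ is the
number of predictors and $\lambda_g$ is the spectral gap of the network.

\subsection{Our contributions}
We prove this theorem in full by a more direct route. The original proof is
perturbative. It bounds the difference between the heat flow and group lasso
penalties locally, under a non-degeneracy condition. It then places an auxiliary
group lasso solution near the true parameter, deduces that the heat flow
estimator nearly minimises the group lasso objective, derives an approximate
oracle inequality, and carries the additive error through the restricted
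eigenvalue argument.

We replace these steps by one observation (Lemma~\ref{lem:norm}): the heat flow
penalty $\Lambda_t$ is a \emph{norm}, it is additive over the groups, and on all
of $\R^p$
\[
  \Lambda_t\le\GL\le\sqrt{1+T_{\max}e^{-2t\lambda_g}}\;\Lambda_t ,
\]
where $\GL$ is the group lasso norm and $T_{\max}$ is the largest group size.
We can then work with $\Lambda_t$ itself, comparing the estimator only with the
true parameter. Apart from elementary inequalities, the one result we quote is
Gaussian concentration.

The shorter argument also gives more. The remainder vanishes once $t$ exceeds a
threshold of order $\lambda_g^{-1}\log T_{\max}$, whatever the sample size. The
argument also covers signals with inactive groups and designs with a kernel,
where the original proof has gaps (Section~\ref{sec:compare}).

\section{The lasso and its structured relatives}

The lasso \citep{Tib96} selects single variables, and the group lasso
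\citep{YL06} selects blocks from a known partition. When the partition is
unknown, one option is to estimate it first by clustering \citep{BRGZ13}.

The standard analysis of such estimators confines the error to a cone on which
a restricted eigenvalue condition holds; see \citet{BRT09} for the lasso and
\citet{LPGT11} for the group lasso. \citet{NRWY12} and \citet{vdG14} identify
\emph{decomposability} of the penalty as the property that makes it work. Step~1
of our proof is this argument. Sums of weighted Euclidean norms over overlapping
sets were studied by \citet{JAB11}, and the heat flow penalty turns out to belong
to their family.

The only earlier error bounds we know for the heat flow penalty are those of
\citet{GM25} and of its precursor \citep{GM22}, which has the prediction bounds
with $p^{3/2}$ in place of $p$. Recently \citet{CGLMT26} introduced a different
diffusion penalty, which converges to the exclusive lasso. They show that their
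penalty is a norm, and they analyse it through an additive approximation of the
limiting objective.

\section{The heat flow penalty and its geometry}

Let $G$ be an undirected graph on $\{1,\dots,p\}$ with at least one edge. Write
$L$ for its Laplacian and $\lambda_g$ for the least positive eigenvalue of $L$.
The groups are the connected components $\cC_1,\dots,\cC_k$ of $G$. Their sizes
are $T_j=|\cC_j|$, with extremes $T_{\min}$ and $T_{\max}$. For $\beta\in\R^p$,
let $\beta^j$ be its block on $\cC_j$. For $A\subseteq\{1,\dots,k\}$, let
$\beta_A\in\R^p$ be obtained by setting the blocks outside $A$ to zero. With
$\odot$ the coordinatewise product, define
\[
  \Lambda_t(\beta)=\sum_{i=1}^p\big|(e^{-tL}(\beta\odot\beta))_i\big|^{1/2},
  \qquad
  \GL(\beta)=\sum_{j=1}^k\sqrt{T_j}\,\|\beta^j\|_2,
  \qquad
  \|\beta\|_{2,1}=\sum_{j=1}^k\|\beta^j\|_2 .
\]
The definitions and the Cauchy--Schwarz inequality give
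\begin{equation}\label{eq:elem}
  \sqrt{T_{\min}}\,\|\beta\|_{2,1}\le\GL(\beta)\le\sqrt{T_{\max}}\,\|\beta\|_{2,1},
  \qquad
  \GL(\beta_A)\le\Big(\sum_{j\in A}T_j\Big)^{1/2}\|\beta_A\|_2 .
\end{equation}

\subsection{Intuition behind the proof}
The square roots make $\Lambda_t$ look non-convex, and \citet{GM25} describe it
so. However, each one is applied to a non-negative quadratic form in $\beta$,
and so defines a seminorm.

The classical argument asks two things of a penalty. On the active groups it
must satisfy the triangle inequality, and on the inactive groups it must
outweigh the noise. The first holds exactly for every $t$. For the second, the
usual tuning bounds the noise term by \emph{half} of $\lambda\GL$, so there is
room to spare. The ratio $\Lambda_t/\GL$ need only exceed a fixed constant less
than $1$, and this happens after a finite time.

\section{Theoretical guarantees}

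We observe $y=X\beta^*+\xi$, where $X\in\R^{n\times p}$ is fixed and
$\xi\sim N(0,\sigma^2I_n)$, as in the proofs of \citet{GM25}. Let $X_j$ consist
of the columns of $X$ indexed by $\cC_j$, and let
$A(\beta)=\{j:\beta^j\ne0\}$. Put
\begin{align*}
  F_{t,\lambda}(\beta)&=\frac1{2n}\|y-X\beta\|_2^2+\lambda\Lambda_t(\beta),\\
  B[\beta^*;\epsilon]&=\{\beta: n^{-1/2}\|X(\beta-\beta^*)\|_2\le\epsilon\},\\
  \Lambda(X;\eta)&=\max_{1\le j\le k}\frac{\|X_j\|_{\op}}{\sqrt n}
      \bigg(1+\sqrt{\frac{4\log\eta^{-1}}{T_j}}\bigg).
\end{align*}

\medskip\noindent
\textbf{\textit{Property $\RE_\gamma(s,\kappa)$.}}
For $s\ge1$ and $\gamma,\kappa>0$, the matrix $X/\sqrt n$ has this property if,
for all $\Delta\in\R^p$ and all $A$ with $|A|\le s$,
\[
  \GL(\Delta_{A^c})\le\gamma\,\GL(\Delta_A)
  \quad\Longrightarrow\quad
  \kappa\|\Delta_A\|_2\le n^{-1/2}\|X\Delta\|_2 .
\]
This is the condition of \citet{LPGT11}, in the form used in the proofs of
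\citet{GM25}.\footnote{Their displayed definition has $\sqrt{\|\Delta_A\|}$ in
place of $\|\Delta_A\|$. This is a misprint: rescaling $\Delta$ would force
$\kappa=0$.}

\medskip
Given $\varpi>0$, we define a mixing time $t_*$ and a remainder $\rho_t$ by
\[
  c=1+\frac3\varpi,\qquad
  t_*=\frac{\log(c\,T_{\max})}{2\lambda_g},\qquad
  \rho_t=\begin{cases}c\,p\,e^{-2t\lambda_g}&\text{if }t<t_*,\\
                      0&\text{if }t\ge t_*.\end{cases}
\]

\begin{theorem}[Prediction and estimation]\label{thm:main}
Fix $\eta\in(0,1)$, $t\ge0$ and $\varpi,\epsilon,\lambda>0$ with
$\lambda\ge\frac{2\sigma}{\sqrt n}\Lambda(X;\eta)$. With probability at least
$1-(k+1)\eta^2$, every minimiser $\hb$ of $F_{t,\lambda}$ over
$B[\beta^*;\epsilon]$ satisfies the following.
\begin{enumerate}
\item[(a)] (Prediction) For any design,
\begin{equation}\label{eq:slow}
  \frac1n\|X(\hb-\beta^*)\|_2^2
  \le3\lambda\sqrt{T_{\max}}\,\|\beta^*\|_{2,1}+\epsilon^2\rho_t .
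\end{equation}
If $X/\sqrt n$ has property $\RE_{3+\varpi}(s,\kappa)$ with
$s\ge|A(\beta^*)|$, then also
\begin{equation}\label{eq:fast}
  \frac1n\|X(\hb-\beta^*)\|_2^2
  \le\frac{9s\lambda^2T_{\max}}{\kappa^2}+\epsilon^2\rho_t .
\end{equation}
\item[(b)] (Estimation) Under the same restricted eigenvalue condition, and with
$R=\epsilon+n^{-1/2}\|X\beta^*\|_2$,
\begin{equation}\label{eq:est}
  \|\hb-\beta^*\|_{2,1}\le\frac1{\sqrt{T_{\min}}}
  \bigg(\frac{3(4+\varpi)\lambda sT_{\max}}{\kappa^2}
        +\frac{2R^2\rho_t}{\lambda}\bigg).
\end{equation}
\end{enumerate}
For $t\ge t_*$, the same bounds hold for every minimiser of $F_{t,\lambda}$ over
$\R^p$.
\end{theorem}

\subsection{Comparison with the original statement}\label{sec:compare}
We have $\rho_t\le c\,p\,e^{-t\lambda_g/2}$ and $(k+1)\eta^2\le2k\eta$. Hence,
for $\epsilon\le\epsilon_0$, the bounds \eqref{eq:slow}--\eqref{eq:est} imply
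the three bounds of \citet[Theorem~1]{GM25} at every $t\ge0$. In
\eqref{eq:slow} the parameter $\varpi$ is free, and one may take $\varpi=3$.
Their hypothesis $8\sqrt{T_{\max}}\,\lambda\|\beta^*\|_{2,1}\le\epsilon$ is not
needed.

The constants hidden in their $O(\cdot)$ depend on $\varpi$ and on the size of
$B[\beta^*;\epsilon_0]$, measured by
\[
  C_{\beta^*,\epsilon_0}=\sup_{\beta\in B[\beta^*;\epsilon_0]}\|\beta\|_4^2 .
\]
This is infinite whenever $X$ has a non-trivial kernel, in particular when
$p>n$. Our constants in (a) depend only on $\varpi$ and $\epsilon_0$. In (b) they
depend on $\varpi$ and on the size of the same set measured by
$n^{-1/2}\|X\beta\|_2$, which is always finite. Remark~\ref{rem:const} gives
bounds in terms of $C_{\beta^*,\epsilon_0}$ as well.

The original proof also requires, through its Corollary~5, that
$\min_{j\in A(\beta)}\|\beta^j\|_2^2/(T_j\|\beta\|_4^2)$ be bounded away from
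zero on $B[\beta^*;\epsilon_0]$. This fails if $\beta^*\ne0$ has an inactive
group, as one sees by giving that group a small non-zero entry.
Theorem~\ref{thm:main} has no such requirement.

\section{Proofs}

We state two lemmas, deduce the theorem, and then prove the lemmas. Throughout,
\[
  \delta=T_{\max}e^{-2t\lambda_g},
  \qquad\text{so that}\qquad t\ge t_*\iff c\,\delta\le1 .
\]

\subsection{Two auxiliary results}

\begin{lemma}[Comparison of norms]\label{lem:norm}
For every $t\ge0$, $\Lambda_t$ is a norm on $\R^p$. For all $\beta$ and $A$, we
have $\Lambda_t(\beta)=\Lambda_t(\beta_A)+\Lambda_t(\beta_{A^c})$ and
\begin{equation}\label{eq:sandwich}
  \Lambda_t(\beta)\le\GL(\beta)\le\sqrt{1+\delta}\;\Lambda_t(\beta).
\end{equation}
\end{lemma}

In particular $F_{t,\lambda}$ is convex and coercive, so the minimisers in
Theorem~\ref{thm:main} exist. The second lemma is standard.

\begin{lemma}[Noise]\label{lem:noise}
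Let $\lambda\ge\frac{2\sigma}{\sqrt n}\Lambda(X;\eta)$. With probability at least
$1-(k+1)\eta^2$, for all $\Delta\in\R^p$,
\begin{align}
  \tfrac2n\,\xi^\top X\Delta&\le\lambda\,\GL(\Delta),\label{eq:noise1}\\
  \tfrac2n\,\xi^\top X\Delta&\le\lambda\sqrt p\;\|X\Delta\|_2/\|X_1\|_{\op}
     \qquad(\text{if }X_1\ne0).\label{eq:noise2}
\end{align}
\end{lemma}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:noise}. Let $\Delta=\hb-\beta^*$ and
$r=n^{-1/2}\|X\Delta\|_2$. Expanding
$F_{t,\lambda}(\hb)\le F_{t,\lambda}(\beta^*)$ gives
\begin{equation}\label{eq:basic}
  r^2+2\lambda\Lambda_t(\hb)\le\tfrac2n\,\xi^\top X\Delta+2\lambda\Lambda_t(\beta^*).
\end{equation}

\medskip\noindent
\textbf{Step 1: $t\ge t_*$.} This step does not use the constraint on $\hb$.
Since $(1+\delta)^{-1/2}\ge1-\delta/2$ and $\delta\le\varpi/(3+\varpi)$,
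\eqref{eq:sandwich} yields
\begin{equation}\label{eq:mixed}
  \Big(1+\frac3{3+\varpi}\Big)\GL\le2\Lambda_t\le2\,\GL .
\end{equation}
Thus $\GL(\Delta)\le2\Lambda_t(\hb)+\GL(\beta^*)$. Together with
\eqref{eq:noise1} and \eqref{eq:basic}, this gives $r^2\le3\lambda\GL(\beta^*)$,
and \eqref{eq:slow} follows from \eqref{eq:elem}.

Now assume the restricted eigenvalue condition. Put $A=A(\beta^*)$,
$a=\GL(\Delta_A)$ and $b=\GL(\Delta_{A^c})$. By Lemma~\ref{lem:norm},
\[
  \Lambda_t(\hb)=\Lambda_t(\beta^*+\Delta_A)+\Lambda_t(\Delta_{A^c})
  \ge\Lambda_t(\beta^*)-\Lambda_t(\Delta_A)+\Lambda_t(\Delta_{A^c}).
\]
Substituting in \eqref{eq:basic}, and using \eqref{eq:noise1} and
\eqref{eq:mixed}, we get
\[
  r^2\le\lambda(a+b)+2\lambda\Lambda_t(\Delta_A)-2\lambda\Lambda_t(\Delta_{A^c})
     \le3\lambda\Big(a-\frac b{3+\varpi}\Big).
\]
Hence $b\le(3+\varpi)a$, so \eqref{eq:elem} and the restricted eigenvalue
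condition give $a\le\sqrt{sT_{\max}}\,r/\kappa$. As $r^2\le3\lambda a$, we
conclude that
\[
  r\le\frac{3\lambda\sqrt{sT_{\max}}}{\kappa},
  \qquad
  \GL(\Delta)=a+b\le(4+\varpi)a\le\frac{3(4+\varpi)\lambda sT_{\max}}{\kappa^2}.
\]
By \eqref{eq:elem}, these give \eqref{eq:fast} and \eqref{eq:est}.

\medskip\noindent
\textbf{Step 2: $t<t_*$.} Here $\rho_t\ge c\,\delta>1$, so the constraint
$r\le\epsilon$ already proves (a).

For (b), we bound $\beta^*$ and $\hb$ separately. The restricted eigenvalue
condition, applied to $\beta^*$ and to a unit vector supported on $\cC_1$, gives
$\kappa\|\beta^*\|_2\le R-\epsilon$ and $\kappa\sqrt n\le\|X_1\|_{\op}$.
Therefore
\begin{align*}
  \Lambda_t(\beta^*)&\le\sqrt p\,\|\beta^*\|_2\le\sqrt p\,(R-\epsilon)/\kappa
     &&\text{(by \eqref{eq:sandwich} and \eqref{eq:elem})},\\
  \Lambda_t(\hb)&\le\Lambda_t(\beta^*)+\sqrt p\,\epsilon/(2\kappa)\le\sqrt p\,R/\kappa
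     &&\text{(by \eqref{eq:basic} and \eqref{eq:noise2})}.
\end{align*}
So $\Lambda_t(\Delta)\le2\sqrt p\,R/\kappa$. Since
$(1+\delta)p\le2c\,\delta p=2T_{\max}\rho_t$, \eqref{eq:sandwich} and the AM--GM
inequality give
\[
  \GL(\Delta)\le2\cdot\frac{\sqrt{T_{\max}}}{\kappa}\cdot R\sqrt{2\rho_t}
  \le\frac{\lambda T_{\max}}{\kappa^2}+\frac{2R^2\rho_t}{\lambda}.
\]
As $s\ge1$, this and \eqref{eq:elem} imply \eqref{eq:est}.
\end{proof}

\begin{remark}\label{rem:const}
If one is content with the constant $C_{\beta^*,\epsilon_0}$, then Step~2 is
shorter still and \eqref{eq:noise2} can be dropped. For $t<t_*$ and
$\epsilon\le\epsilon_0$, the inequality $\rho_t>1$ gives
\[
  \GL(\Delta)\le p^{3/4}\|\Delta\|_4\le\rho_t^{1/4}p^{3/4}\|\Delta\|_4
  \le2c^{1/4}\,C_{\beta^*,\epsilon_0}^{1/2}\;p\,e^{-t\lambda_g/2},
\]
while $r^2\le3\lambda\GL(\Delta)$ by \eqref{eq:basic}, \eqref{eq:noise1} and
Lemma~\ref{lem:norm}. The resulting remainder,
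$\lambda\,C_{\beta^*,\epsilon_0}^{1/2}\,p\,e^{-t\lambda_g/2}$ up to a factor
depending on $\varpi$, matches the error in the objective given by
\citet[Lemma~4]{GM25}.
\end{remark}

\subsection{Proofs of the auxiliary results}

The next proof joins two classical devices: the spectral $\ell_2$ bound on
mixing \citep[see, e.g.,][]{DS91}, and the use of H\"older's inequality to bound
a low moment from below, which goes back to \citet{Lit30}.

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $P=e^{-tL}$ and let $d$ be the maximum degree of $G$. The entries of $dI-L$
are non-negative, hence so are those of $P=e^{-td}e^{t(dI-L)}$. Thus
\[
  \Lambda_t(\beta)=\sum_{i=1}^p\Big(\sum_{l=1}^pP_{il}\,\beta_l^2\Big)^{1/2}
\]
is a sum of seminorms. It is additive over the groups because $P$ is block
diagonal. Definiteness will follow from \eqref{eq:sandwich}.

By additivity and homogeneity, it is enough to prove \eqref{eq:sandwich} when
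$\|\beta\|_2=1$ and $\beta$ is supported on one component $\cC$, of size $T$.
Then $\GL(\beta)=\sqrt T$, and $q=\beta\odot\beta$ is a probability vector on
$\cC$. So is $h=Pq$, because $\bone^\top P=\bone^\top$. By Cauchy--Schwarz,
$\Lambda_t(\beta)=\sum_{i\in\cC}\sqrt{h_i}\le\sqrt T$.

The orthogonal projection of $q$ onto $\ker L$ is $\bone_{\cC}/T$. The matrix
$P$ fixes $\ker L$ pointwise and acts on $(\ker L)^\perp$ with norm
$e^{-t\lambda_g}$. Since $\|q\|_2\le1$,
\[
  \|h\|_2^2\le\frac1T+e^{-2t\lambda_g}\le\frac{1+\delta}{T}.
\]
Finally, H\"older's inequality gives
\[
  1=\sum_ih_i^{1/3}h_i^{2/3}
  \le\Big(\sum_i\sqrt{h_i}\Big)^{2/3}\Big(\sum_ih_i^2\Big)^{1/3}
  =\big(\Lambda_t(\beta)\,\|h\|_2\big)^{2/3},
\]
so $\Lambda_t(\beta)\ge1/\|h\|_2\ge\sqrt{T/(1+\delta)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Gaussian concentration \citep[Theorem~5.6]{BLM13} states that
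$\mathbb P\{f(\xi)>\mathbb Ef(\xi)+\sigma\ell u\}\le e^{-u^2/2}$ for every
$\ell$-Lipschitz $f:\R^n\to\R$ and $u>0$. Take $u=\sqrt{4\log\eta^{-1}}$ and
$f(\xi)=\|W^\top\xi\|_2$, where $W$ has at most $m$ columns. Then
$\ell=\|W\|_{\op}$ and
$\mathbb Ef(\xi)\le\sigma\|W\|_{\mathrm F}\le\sigma\sqrt m\,\|W\|_{\op}$. So,
outside an event of probability at most $\eta^2$,
\[
  \|W^\top\xi\|_2\le\sigma\|W\|_{\op}(\sqrt m+u).
\]
Apply this to $X_1,\dots,X_k$, and to a matrix $U$ whose columns (at most $p$ of
them) form an orthonormal basis of the range of $X$. The hypothesis on $\lambda$
says that $\frac{2\sigma}n\|X_j\|_{\op}(1+u/\sqrt{T_j})\le\lambda$ for all $j$.
Since $T_1\le p$, a union bound shows that, with probability at least
$1-(k+1)\eta^2$,
\[
  \tfrac2n\|X_j^\top\xi\|_2\le\lambda\sqrt{T_j}\quad(1\le j\le k),
  \qquad
  \tfrac2n\|X_1\|_{\op}\|U^\top\xi\|_2\le\lambda\sqrt p .
\]
By Cauchy--Schwarz, $\xi^\top X\Delta$ is at most
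$\sum_j\|X_j^\top\xi\|_2\|\Delta^j\|_2$, and also at most
$\|U^\top\xi\|_2\|X\Delta\|_2$. This proves \eqref{eq:noise1} and
\eqref{eq:noise2}.
\end{proof}

\section{Conclusion}
The heat flow penalty is a decomposable norm, comparable to the group lasso
norm, and the main theorem of \citet{GM25} follows from this by the classical
lasso argument. The estimator solves a convex problem, and it attains the group
lasso rates with no remainder after a time of order
$\lambda_g^{-1}\log T_{\max}$. Like the original theorem, ours concerns the exact
heat kernel of a graph whose components are the groups. We have not treated the
separate results of that paper on support recovery and random designs. It would
be interesting to know how much of the argument survives when a few edges join
different groups, since the penalty is then still a norm but is no longer
additive over the groups.

\end{document}
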